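# Self-concordant barriers for conic hulls with smaller parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conic hull of a convex set with a $\nu$-self-concordant barrier $F$ is usually given the barrier $aF(x/\tau)-b\ln\tau$. Freund, Jarre and Schaible found the least parameter that this formula guarantees for general $F$. It exceeds $\frac{256}{27}\nu\approx 9.48\nu$. By averaging the Legendre transform of $F$ along rays, we obtain a logarithmically homogeneous barrier whose parameter is smaller than theirs for every $\nu\ge1$, and smaller than $(2.87\sqrt\nu+2.55)^2$. If $F$ is a sum of barriers whose parameters add up to $\nu$ and are uniformly $o(\nu)$, we reach the asymptotically optimal value $(1+o(1))\nu$. Finally, for sets without straight lines, we prove a composition theorem with no compatibility or smoothness assumption: composition with a concave map of $n$ variables adds at most $n$ to the parameter.

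**Keywords:** self-concordant barriers, conic hull, Legendre transform, barrier calculus, interior-point methods.

## 1 Introduction

**Motivation.** To put a convex problem in conic form, one has to convert a $\nu$-self-concordant barrier $F$ for a set into a barrier for its conic hull. Nesterov and Nemirovski [9] did this by the formula $aF(x/\tau)-b\ln\tau$, losing a factor of 800 in the parameter. Freund, Jarre and Schaible [6] found the best $a$ and $b$ for general $F$. Their parameter is

$$\nu^+=1+\frac{(\sqrt\alpha-1)(\sqrt\alpha+2)^2}{(\sqrt\alpha+1)(\sqrt\alpha-2)^2},\qquad \alpha=4+\frac3{\sqrt\nu},\tag{1.1}$$

and $\nu^+/\nu$ decreases to $256/27$ as $\nu\to\infty$ (see also [7, Section 1]). Nesterov [8, Theorem 1] gave a short proof of the slightly weaker bound $(3.08\sqrt\nu+3.57)^2$. To our knowledge, (1.1) is still the best bound that depends only on $\nu$.

The factor $256/27$ comes from points where the gradient of $F$ has the largest possible local norm and the third derivative in the Newton direction is also extremal. These two properties cannot persist together, since this third derivative governs the change of that norm. We exploit this by averaging $F$ over a short piece of the central path, which lowers the asymptotic factor below $8.23$. For barriers assembled from many small pieces, we show that the factor tends to one, even without averaging.

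The other main tool of [8] is a composition theorem. It takes a $\mu$-self-concordant barrier and a concave map that is $\beta$-compatible with a $\nu$-self-concordant barrier, $\beta\ge1$, and returns a barrier with parameter $\mu+\beta^3\nu$. The version in [9, Section 5.1.2] gives $\mu+\beta^2\nu$. Compatibility can be hard to verify, and it fails for nonsmooth maps. Using ideas from the analysis of the entropic barrier [1, 2], we obtain the parameter $\mu+n$ for an arbitrary concave map of $n$ variables.

**Contents.** Section 2 treats the conic hull for an arbitrary barrier, and Section 3 treats sums of barriers. The composition theorem is proved in Section 4 and illustrated in Section 5.

**Notation and generalities.** Let $E$ be a finite-dimensional real space. A convex $C^3$ function on an open convex subset of $E$ is *self-concordant* if it tends to $+\infty$ at the boundary and $|D^3F(x)[h,h,h]|\le2\langle F''(x)h,h\rangle^{3/2}$. In this case [9, Appendix 1],

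$$|D^3F(x)[h_1,h_2,h_3]|\le 2\prod_{i=1}^3\langle F''(x)h_i,h_i\rangle^{1/2}.\tag{1.2}$$

It is a *$\nu$-self-concordant barrier* for the closure of its domain, $\nu\ge1$, if in addition

$$\langle F'(x),h\rangle^2\le\nu\langle F''(x)h,h\rangle.\tag{1.3}$$

For convex $F$, inequality (1.3) follows from *logarithmic homogeneity*, $F(tx)=F(x)-\nu\ln t$.

The conic hull of a closed convex set $Q\subset E$ with nonempty interior is

$$K=\operatorname{cl}\{(\tau,x):\ \tau>0,\ x/\tau\in\operatorname{int}Q\}.$$

Suppose that $F$ satisfies (1.3) and tends to $+\infty$ at $\partial Q$, and let $\kappa>\nu$. Then $F(x/\tau)-\kappa\ln\tau$ tends to $+\infty$ at $\partial K$, including the points with $\tau=0$. Indeed, $e^{-F/\nu}$ is concave, so it is at most $c(1+\|x\|)$. Hence

$$F(x/\tau)-\kappa\ln\tau\ge-\nu\ln\big(c(\tau+\|x\|)\big)-(\kappa-\nu)\ln\tau.\tag{1.4}$$

For $\Gamma\ge0$, let $\mathcal N(\Gamma)$ be the root $\hat\nu\ge2$ of the equation $(\hat\nu-2)/\sqrt{\hat\nu-1}=\Gamma$. This function is increasing, and $\mathcal N(\Gamma)<\Gamma^2+3$. Substituting $\sqrt\nu=3/(\alpha-4)$ shows that

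$$\nu^+=\mathcal N\left(\frac{\alpha^2\sqrt\nu+3\alpha-2}{(\alpha-1)^{3/2}}\right).\tag{1.5}$$

We use the following criterion of Hildebrand [7, Theorem 1.5]. Let $f\in C^3(\operatorname{int}Q)$, and let $f_j$ denote its $j$th derivative at $x$ in a direction $u\ne0$. Suppose that for all $x$ and $u$,

$$f_2>f_1^2,\qquad |f_3-6f_2f_1+4f_1^3|\le2\Gamma\,(f_2-f_1^2)^{3/2}.\tag{1.6}$$

Then $\mathcal N(\Gamma)[f(x/\tau)-\ln\tau]$ has positive definite Hessian and satisfies the self-concordance inequality on $\operatorname{int}K$.

We call $Q$ *regular* if it contains no straight line. A barrier is constant along the lines contained in its domain, so they can be factored out. Put

$$\psi_Q(s)=\sup_{x\in Q}\langle s,x\rangle,\qquad C_Q=\operatorname{int}\operatorname{dom}\psi_Q,\qquad F_*(s)=\sup_x[\langle s,x\rangle-F(x)].$$

For regular $Q$, the cone $C_Q$ is the interior of the polar of the recession cone of $Q$. If $F$ is a $\nu$-self-concordant barrier for $Q$, then $G=F_*$ is a self-concordant function with domain $C_Q$ and positive definite Hessian, and

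$$\langle s,G''(s)s\rangle\le\nu,\qquad \lim_{\lambda\to\infty}G(\lambda s)/\lambda=\psi_Q(s),\qquad s\in C_Q\tag{1.7}$$

(see [9, Theorems 2.4.1 and 2.4.2]). We need the converse in the following form.

**Lemma 1** *Let $Q$ be regular. Let $G$ have domain $C_Q$ and positive definite Hessian, and let it satisfy (1.7). Suppose that $J^2G$ is self-concordant for some $J>0$. Then $G_*$ has domain $\operatorname{int}Q$ and satisfies (1.3), and $J^2G_*$ is self-concordant. For $s=G_*'(x)$ and $u=G''(s)h$, the first three derivatives of $G_*$ at $x$ along $u$ are*

$$\langle s,G''(s)h\rangle,\qquad\langle h,G''(s)h\rangle,\qquad -D^3G(s)[h,h,h].\tag{1.8}$$

**Proof:**
By [9, Theorem 2.4.1] and scaling, $J^2G_*$ is self-concordant on the open set $\operatorname{dom}G_*=G'(C_Q)$. Differentiating $G_*'(G'(s))=s$ gives (1.8). Then (1.3) follows from (1.7) and the Cauchy–Schwarz inequality.

The support function of $\operatorname{dom}G_*$ is the recession function of $G$ [11, Theorem 13.3]. It equals $\psi_Q$ on $C_Q$ and is infinite outside $\operatorname{cl}C_Q$. Both functions are closed and convex, so they coincide. Hence $\operatorname{dom}G_*=\operatorname{int}Q$. $\Box$

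## 2 Averaged barrier for the conic hull

Let $F$ be a $\nu$-self-concordant barrier for a regular set $Q$. Denote by $\operatorname{av}[b]=\frac52\int_{-1/5}^{1/5}b(t)\,dt$ the mean value of a function $b$ on $[-\frac15,\frac15]$. Define

$$a(t)=a_0\exp\Big(\frac t{1+\sqrt\nu}\Big),\qquad G(s)=\operatorname{av}\big[F_*(a(t)s)\big],\qquad \bar F=G_*,\tag{2.1}$$

where $a_0$ is chosen so that $\operatorname{av}[a]=1$. Throughout this section, $J=1.02$.

**Theorem 1** *For $k\ge3$, put*

$$\Gamma(k)=\frac{Jk^2\sqrt\nu}{(k-\frac56)^{3/2}}+\frac{3k-2}{(k-1)^{3/2}},\qquad\hat\nu=\mathcal N(\Gamma(k)).$$

*Then*

$$\Phi(\tau,x)=\hat\nu\left[\frac1{k\nu}\bar F\Big(\frac x\tau\Big)-\ln\tau\right]$$

*is a logarithmically homogeneous $\hat\nu$-self-concordant barrier for $K$. For the better of the two choices $k=\frac{10}3$ and $k=4+\frac3{\sqrt\nu}$, we have*

$$\hat\nu<\nu^+\qquad\text{and}\qquad\hat\nu<(2.87\sqrt\nu+2.55)^2.\tag{2.2}$$

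The proof uses two auxiliary inequalities. The first one bounds the loss caused by averaging.

**Lemma 2** *If $b$ is a positive $C^1$ function with $|b'|\le2b$, then $\operatorname{av}[b^{3/2}]\le J\operatorname{av}[b]^{3/2}$.*

**Proof:**
Nondecreasing rearrangement preserves both means and keeps $\ln b$ Lipschitz with constant 2. So we may assume that $b$ is nondecreasing and $b(t)e^{-2t}$ is nonincreasing. Let $\hat b(t)=ce^{2t}$ have the same mean as $b$. There is $t_0$ such that $b\ge\hat b$ to the left of $t_0$ and $b\le\hat b$ to the right. By convexity and monotonicity,

$$b^{3/2}-\hat b^{3/2}\le\tfrac32b^{1/2}(b-\hat b)\le\tfrac32b(t_0)^{1/2}(b-\hat b).$$

Taking means, we get

$$\frac{\operatorname{av}[b^{3/2}]}{\operatorname{av}[b]^{3/2}}\le\frac{\operatorname{av}[\hat b^{3/2}]}{\operatorname{av}[\hat b]^{3/2}}=\frac{\sinh0.6}{0.6}\Big(\frac{0.4}{\sinh0.4}\Big)^{3/2}<1.0198.\qquad\Box$$

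The second one says that a cubic form which is small in one direction cannot be extremal nearby.

**Lemma 3** *Let $T$ be a cubic form on a Euclidean space with $|T(h)|\le\|h\|^3$. Let $e$ and $h$ be unit vectors with scalar product $c\ge0$, and let $0\le r\le\frac13$. Then*

$$T(h)\le\Big(\frac{1-rc^2}{1-rB}\Big)^{3/2},\qquad B=\min\Big\{1,\ \frac79+\frac4{15}\max\{T(e),0\}\Big\}.$$

**Proof:**
Write $c=\cos\theta$ with $\theta\in[0,\frac\pi2]$, and $\max\{T(e),0\}=\cos3\theta_0$ with $\theta_0\in[0,\frac\pi6]$. Put $c_0=\cos\theta_0$, $s_0=\sin\theta_0$, and

$$B_0=\frac{7c_0^2}{6+c_0^2}\in[c_0^2,1].$$

As a function of $\cos3\theta_0=4c_0^3-3c_0$, the quantity $B_0$ equals $\frac79$ at zero and has derivative

$$\frac{84c_0}{(6+c_0^2)^2(12c_0^2-3)}.$$

This expression decreases for $c_0\ge\frac{\sqrt3}2$, and at $c_0=\frac{\sqrt3}2$ it is less than $0.2662<\frac4{15}$. Hence $B_0\le B$, and it suffices to prove the statement with $B_0$ in place of $B$.

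If $\theta\ge\theta_0$, then $c^2\le B_0$ and the right-hand side is at least one. So let $\varphi=\theta_0-\theta>0$ and $w=\sin^2\varphi\le\frac14$. On a great circle, $T$ is a trigonometric polynomial of degree at most 3 bounded by 1. The Bernstein–Szegő inequality $(T')^2+9T^2\le9$ [3, Chapter 4, §1] shows that $\arccos T$ is Lipschitz with constant 3 in the angle. Therefore $T(h)\le\cos3\varphi$. Since

$$\cos^23\varphi=(1-w)(1-4w)^2=(1-3w)^3-w^2(3-11w),$$

we obtain $T(h)\le(1-3w)^{3/2}$.

On the other hand, $c=c_0\cos\varphi+s_0\sin\varphi$ and $c_0^2/B_0+s_0^2/7=1$. The Cauchy–Schwarz inequality gives $c^2\le B_0+(7-B_0)w$. Since $r(7+2B_0)\le3$, we conclude that

$$1-rc^2\ge1-rB_0-r(7-B_0)w\ge(1-rB_0)(1-3w).\qquad\Box$$

**Proof of Theorem 1:**

*1. The averaged function.* Fix $s\in C_Q$. For $h\ne0$, put $b_h(t)=a(t)^2\langle h,F_*''(a(t)s)h\rangle$. Then

$$(1+\sqrt\nu)\,b_h'=2b_h+a^2D^3F_*(as)[as,h,h].\tag{2.3}$$

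By (1.2) and (1.7), the last term is at most $2\sqrt\nu\,b_h$ in absolute value. Thus $|b_h'|\le2b_h$. Since $\langle h,G''(s)h\rangle=\operatorname{av}[b_h]$, Lemma 2 gives

$$|D^3G(s)[h,h,h]|\le2\operatorname{av}[b_h^{3/2}]\le2J\langle h,G''(s)h\rangle^{3/2}.\tag{2.4}$$

By Fatou's lemma, $G$ tends to $+\infty$ at $\partial C_Q$. It inherits (1.7) from $F_*$, because $b_s\le\nu$ and $\operatorname{av}[a]=1$. So Lemma 1 applies: $\bar F$ is defined on $\operatorname{int}Q$, tends to $+\infty$ at $\partial Q$, and satisfies (1.3).

Equip $E^*$ with the scalar product given by $G''(s)$. By (2.4), the form

$$T(h)=\frac1{2J}D^3G(s)[h,h,h]$$

satisfies $|T(h)|\le\|h\|^3$.

*2. The radial direction.* Let $s\ne0$ and $e=s/\|s\|$. Put

$$\rho(t)=\frac{b_s(t)}\nu\in(0,1],\qquad m=\operatorname{av}[\rho],\qquad d=\big|\rho(\tfrac15)-\rho(-\tfrac15)\big|.$$

Then $\|s\|^2=\nu m$. Taking the mean of (2.3) with $h=s$, we get

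$$D^3G(s)[s,s,s]=\nu^{3/2}\operatorname{av}[\rho']+\nu\big(\operatorname{av}[\rho']-2m\big).$$

Here $|\operatorname{av}[\rho']|=\frac52d$. The last bracket lies in $[-4m,0]$, because $|\rho'|\le2\rho$. Therefore

$$T(e)\le\lambda,\qquad -T(e)\le\lambda+\frac2{\sqrt{\nu m}},\qquad\text{where }\ \lambda=\frac{5d}{4Jm^{3/2}}.\tag{2.5}$$

A large value of $d$ forces $m$ away from one. Indeed, $\rho$ traverses an interval of length $d$ in $(0,1]$, and the function $(1-v)/v$ is decreasing. Hence

$$1-m\ge\frac54\int_{-1/5}^{1/5}\frac{1-\rho}\rho|\rho'|\,dt\ge\frac54\int_{1-d}^1\frac{1-v}v\,dv=-\frac54\big(d+\ln(1-d)\big).\tag{2.6}$$

We claim that

$$m\cdot\min\Big\{1,\ \frac79+\frac4{15}\lambda\Big\}\le\frac56.\tag{2.7}$$

This is clear if $m\le\frac56$. Otherwise $\frac1{3J\sqrt m}<0.36<\frac{35}{96}$, and (2.6) gives

$$\frac79m+\frac d{3J\sqrt m}\le\frac79+\frac{35}{36}\Big(\frac{11}8d+\ln(1-d)\Big)\le\frac79+\frac{35}{36}\Big(\frac38-\ln\frac{11}8\Big)<0.8328.$$

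This proves (2.7).

*3. Verification of (1.6).* Let $\kappa=k\nu$ and $f=\bar F/\kappa$. Fix $x\in\operatorname{int}Q$ and take $s=\bar F'(x)$. It suffices to consider directions $u=G''(s)h$ with $\|h\|=1$ and $p=\langle s,G''(s)h\rangle\ge0$. Since $p\le\sqrt\nu$, the first inequality in (1.6) holds. Denote

$$P=\Big(1-\frac{p^2}\kappa\Big)^{3/2},\qquad R=\frac{3p}\kappa-\frac{2p^3}{\kappa^2},$$

$$M_0=J\Big(1-\frac5{6k}\Big)^{-3/2},\qquad M_1=\frac{3-2/k}{k\sqrt\nu}\Big(1-\frac1k\Big)^{-3/2}.$$

We have $\Gamma(k)=\sqrt\kappa\,(M_0+M_1)$. By (1.8), the second inequality in (1.6) becomes

$$|JT(h)+R|\le(M_0+M_1)P.$$

On $[0,\sqrt\nu]$, the ratio $R/P$ increases in $p$ from $0$ to $M_1$. So it is enough to show that

$$JT(h)\le M_0P,\qquad -JT(h)\le(M_0+M_1)P.\tag{2.8}$$

If $s=0$, then $P=1$ and (2.8) follows from $|T(h)|\le1$. If $s\ne0$, we apply Lemma 3 with $r=m/k\le\frac13$, so that $rc^2=p^2/\kappa$.

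For the form $T$, inequalities (2.5) and (2.7) give $rB\le\frac5{6k}$. This is the first part of (2.8). For the form $-T$, they give

$$rB\le\min\Big\{\frac1k,\ \frac5{6k}+\frac8{15k\sqrt\nu}\Big\}.$$

By the mean value theorem,

$$J(1-rB)^{-3/2}\le M_0+\frac{4J}{5k\sqrt\nu}\Big(1-\frac1k\Big)^{-5/2}\le M_0+M_1.$$

In the last step we used $\frac45J(1-\frac1k)^{-1}\le\frac65J<\frac73\le3-\frac2k$. This proves (2.8).

By Hildebrand's criterion and (1.4), $\Phi$ is self-concordant on $\operatorname{int}K$. Its degree of logarithmic homogeneity is $\hat\nu$.

*4. The bounds.* For $k=\alpha\le7$ we have

$$\Big(\frac{k-5/6}{k-1}\Big)^{3/2}\ge\Big(\frac{37}{36}\Big)^{3/2}>J.$$

Comparison with (1.5) yields $\hat\nu<\nu^+$. For $k=\frac{10}3$ we have $5<\Gamma(k)<2.868\sqrt\nu+2.245$. Therefore $\hat\nu<\Gamma^2+3<(\Gamma+0.3)^2$, which gives the second bound in (2.2). $\Box$

For $k=\frac{10}3$, the ratio $\hat\nu/\nu$ tends to $\frac56J^2\cdot\frac{256}{27}<8.23$. This is consistent with the optimality statement of [6], which concerns the formula applied to $F$ itself. We do not claim that the new constant is optimal.

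The barrier $\bar F$ has no closed form in general. However, if $F_*$ is available, then the dual barrier needs only univariate integration and maximization. With $\gamma=\hat\nu/(k\nu)$, the substitution $x=\tau y$ used in [8, Theorem 2] gives

$$\Phi_*(\lambda,s)=\max_{\tau>0}\big[\lambda\tau+\gamma G(\tau s/\gamma)+\hat\nu\ln\tau\big].$$

## 3 Conic hull for a sum of barriers

In [8] it is recommended to pass to the conic hull only after the barrier for the whole feasible set has been assembled. Such a barrier is typically a sum of many terms. When no term dominates, the passage costs almost nothing.

Let $F_i$ be $\nu_i$-self-concordant barriers for sets $Q_i\subset E$, $i=1,\dots,N$, where $N\ge2$. Assume that $Q=\bigcap_iQ_i$ has nonempty interior, and put

$$F=\sum_iF_i,\qquad\nu=\sum_i\nu_i,\qquad\eta=\Big(\frac{\max_i\nu_i}\nu\Big)^{1/3}.$$

**Theorem 2** *The function*

$$\Phi(\tau,x)=(1+\eta^2)^3\Big[F\Big(\frac x\tau\Big)-(1+16\eta)\,\nu\ln\tau\Big]$$

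*is a logarithmically homogeneous self-concordant barrier for $K$ with parameter*

$$\hat\nu=(1+\eta^2)^3(1+16\eta)\,\nu.$$

**Proof:**
Let $A=4\eta\nu$. The function in square brackets is

$$\sum_i\big[F_i(x/\tau)-\nu_i\ln\tau\big]-4A\ln\tau.\tag{3.1}$$

Fix a direction $(\tau',x')$ and put $\delta=\tau'/\tau$ and $\epsilon=|\delta|$. Let $p_i,\sigma_i,T_i$ be the first three derivatives of $F_i$ at $x/\tau$ along $(x'-\delta x)/\tau$. As computed in [8, (2.4), (2.5)], the second and third derivatives of the $i$th term in (3.1) are

$$d_i=\sigma_i-2\delta p_i+\nu_i\delta^2,$$

$$t_i=T_i-6\delta\sigma_i+6\delta^2p_i-2\nu_i\delta^3=T_i-3\delta(\sigma_i+d_i)+\nu_i\delta^3.$$

By (1.3), $d_i\ge(\sqrt{\sigma_i}-\sqrt{\nu_i}\,\epsilon)^2$. Put $u_i=\sqrt{d_i}$, $R_i=u_i+\sqrt{\nu_i}\,\epsilon$, and $a_i=2\sqrt{\nu_i}$. Then $\sigma_i\le R_i^2$ and $3d_i+\nu_i\epsilon^2\le3R_i^2$. Therefore

$$|t_i|\le2R_i^3+6\epsilon R_i^2\le2(R_i+\epsilon)^3\le2(u_i+a_i\epsilon)^3.$$

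The definitions of $\eta$ and $A$ give

$$\max_ia_i=\eta\sqrt A,\qquad\sum_ia_i^3\le A^{3/2},\qquad\Big(\sum_ia_i^4\Big)^{1/2}\le A,\qquad\sqrt A\ge2^{4/3}.$$

Denote $U=(\sum_iu_i^2)^{1/2}$ and $Y=\sqrt A\,\epsilon$. The derivatives $D_2,D_3$ of (3.1) satisfy $D_2=U^2+4Y^2$ and

$$\tfrac12|D_3|\le\sum_i(u_i+a_i\epsilon)^3+4A\epsilon^3\le U^3+3\eta YU^2+3UY^2+(1+2^{2/3})Y^3.$$

Put $X=U+\eta Y$, $Z=\sqrt3\,Y$, and $L=(X^2+Z^2)^{1/2}$. Since $1+2^{2/3}<\frac{3\sqrt3}2$, we get

$$\tfrac12|D_3|\le XL^2+\tfrac12Z^3\le L^3.$$

The last step is trivial for $L=0$, and otherwise follows from $L^2(L-X)=L^2Z^2/(L+X)\ge\frac12Z^3$.

Finally, $X^2\le(1+\eta^2)(U^2+Y^2)$, so $L^2\le(1+\eta^2)D_2$. Multiplication of (3.1) by $(1+\eta^2)^3$ therefore gives the self-concordance inequality. The boundary behaviour follows from (1.4). $\Box$

As $\eta\to0$, we have $\hat\nu=(1+O(\eta))\nu$. For a thousand terms with equal parameters, $\hat\nu<2.68\nu$. The leading coefficient one cannot be reduced. Indeed, for $Q=R^N_+$ we can take $\nu=N$, while every barrier for $K=R^{N+1}_+$ has parameter at least $N+1$ [9, Proposition 2.3.6]. We do not know whether $(1+o(1))\nu$ is attainable for arbitrary barriers.

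## 4 Composite barriers without compatibility

Let $Q_1\subset R^n$ be a closed convex set with nonempty interior, and let $F_2$ be a $\mu$-self-concordant barrier for a set $Q_2\subset E$. Let $\xi:\operatorname{int}Q_1\to E$ be concave with respect to the recession cone $K_2$ of $Q_2$:

$$\xi(tx+(1-t)y)-t\xi(x)-(1-t)\xi(y)\in K_2,\qquad t\in[0,1].$$

Consider the convex set

$$S=\operatorname{cl}\{(x,w):\ x\in\operatorname{int}Q_1,\ w+\xi(x)\in Q_2\}.$$

We assume that $S$ contains no straight line. This forces $Q_2$ to be regular, and it holds whenever $Q_1$ and $Q_2$ are both regular. For $q=(p,s)\in R^n\times E^*$, define

$$V_q(x)=\langle s,\xi(x)\rangle-\langle p,x\rangle,\qquad H(q)=(F_2)_*(s)+\ln\int_{\operatorname{int}Q_1}e^{-V_q(x)}dx.$$

The second term of $H$ is modelled on the entropic barrier of Bubeck and Eldan [1], but the integration involves only the variables $x$.

**Theorem 3** *If $S$ contains no straight line, then $H_*$ is a $(\mu+n)$-self-concordant barrier for $S$. It is logarithmically homogeneous if $Q_1$ and $Q_2$ are cones, $F_2$ is logarithmically homogeneous of degree $\mu$, and $\xi$ is positively homogeneous.*

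We need a special case of van Zwet's comparison theorem for skewness [12], and include its proof for completeness. Denote by $\kappa_3$ the third central moment.

**Lemma 4** *Let $Y$ be a random variable with $\mathbb E|Y|^3<\infty$ and variance $v^2>0$. If $\mathbb P(Y>y)$ is log-concave in $y$, then $\kappa_3(Y)\le2v^3$.*

**Proof:**
Let $\mathcal E$ be a standard exponential variable, and let $Z=y_0+v\mathcal E$ have the same mean as $Y$. For $\Delta(y)=\mathbb P(Y>y)-\mathbb P(Z>y)$ we have

$$\int\Delta=\int y\Delta=0,\qquad\kappa_3(Y)-2v^3=3\int y^2\Delta.$$

Clearly $\Delta\le0$ on $(-\infty,y_0]$. On $[y_0,\infty)$ the function $\ln\mathbb P(Z>y)$ is affine, so the set $\{\Delta>0\}$ is an interval. If its length is zero, then $\Delta=0$ almost everywhere. Otherwise, let $y_1<y_2$ be its endpoints. The case $y_2=\infty$ is impossible, since it would give $\int(y-y_1)\Delta>0$. Hence $\int y^2\Delta=\int(y-y_1)(y-y_2)\Delta\le0$. $\Box$

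**Proof of Theorem 3:**
We verify the assumptions of Lemma 1 with $J=1$. The function $V_q$ is linear in $q$, and it is convex in $x$ whenever $s\in\operatorname{cl}C_{Q_2}$. In particular, $\xi$ is continuous and $S$ has nonempty interior. Note that

$$\psi_S(q)=\psi_{Q_2}(s)-\inf_xV_q(x).\tag{4.1}$$

*1. Domain.* Let $q\in C_S$. By (4.1), $s\in C_{Q_2}$, and $V_q$ stays bounded below under small changes of $p$. Thus $V_q(x)\ge\epsilon\|x\|-c$ for some $\epsilon>0$, and $H(q)<\infty$.

Conversely, let $H(q)<\infty$. Then $s\in C_{Q_2}$. An integrable log-concave function with positive integral decays exponentially, so again $V_q(x)\ge\epsilon\|x\|-c$. Choose a simplex with vertices $q_j\in R^n\times C_{Q_2}$ that has $q$ in its interior. Each $V_{q_j}$ has an affine minorant. Hence, for small $t>0$, all functions $(1-t)V_q+tV_{q_j}$ are bounded below. By (4.1), $q\in C_S$.

Thus $\operatorname{dom}H=C_S$. By Fatou's lemma $H$ is lower semicontinuous, so it tends to $+\infty$ at $\partial C_S$. The integral is a Laplace transform in $q$ and is therefore smooth on $C_S$. Since $\frac1\lambda\ln\int e^{-\lambda V_q}\to-\inf V_q$, we also have $H(\lambda q)/\lambda\to\psi_S(q)$.

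*2. Self-concordance.* Fix $q\in C_S$ and a direction $l=(p',h)\ne0$. Let $X$ have density proportional to $e^{-V_q}$, and let $\mathcal E$ be an independent standard exponential variable. Put

$$r=\langle h,(F_2)_*''(s)h\rangle^{1/2},\qquad Y=-V_l(X)+r\mathcal E.$$

Differentiating $H$ and using the self-concordance of $(F_2)_*$, we get

$$D^2H(q)[l,l]=r^2+\operatorname{Var}V_l(X)=\operatorname{Var}Y,$$

$$D^3H(q)[l,l,l]\le2r^3+\kappa_3(-V_l(X))=\kappa_3(Y).$$

If $r=0$, then $h=0$, and $Y=\langle p',X\rangle$ has positive variance and a log-concave distribution. If $r>0$, then $\mathbb P(Y>y)$ is proportional to

$$\int_{\operatorname{int}Q_1}\exp\Big(-\max\Big\{V_q(x),\ V_{q+l/r}(x)+\frac yr\Big\}\Big)dx.$$

The point $s+h/r$ lies in the closed unit Dikin ellipsoid of $(F_2)_*$, and hence in $\operatorname{cl}C_{Q_2}$ [9, Theorem 2.1.1]. So $V_{q+l/r}$ is convex, and the integrand is log-concave in $(x,y)$. By Prékopa's theorem [10], marginals of log-concave functions are log-concave.

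In both cases $\operatorname{Var}Y>0$ and Lemma 4 applies. Using it for $l$ and $-l$, we conclude that $H$ is self-concordant.

*3. Parameter.* We use the known bound $\operatorname{Var}V_q(X)\le n$ (see [5], and [2] for its role in the entropic barrier). It holds because the function

$$n\ln t+\ln\int e^{-tV_q(x)}dx=\ln\int e^{-tV_q(y/t)}dy$$

is concave in $t>0$ by Prékopa's theorem, and its second derivative at $t=1$ is $\operatorname{Var}V_q(X)-n$. Consequently,

$$D^2H(q)[q,q]=\langle s,(F_2)_*''(s)s\rangle+\operatorname{Var}V_q(X)\le\mu+n.$$

Lemma 1 now gives the first statement. In the homogeneous case, a change of variables yields $H(tq)=H(q)-(\mu+n)\ln t$, and this property passes to $H_*$. $\Box$

The value $\mu+n$ cannot be lowered in general, as the example $Q_1=R^n_+$, $Q_2=R^m_+$, $\mu=m$, $\xi=0$ shows.

To recover the setting of [8, Theorem 3], take $E=E_2\times E_3$, use the map $(\xi,0)$, and restrict $H_*$ to the subspace $w=(0,z)$. This gives a $(\mu+n)$-self-concordant barrier with domain

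$$\{(x,z):\ x\in\operatorname{int}Q_1,\ (\xi(x),z)\in\operatorname{int}Q_2\},$$

provided this set is nonempty.

The new bound improves on $\mu+\beta^2\nu$ whenever $n<\beta^2\nu$, for example when $Q_1=R^n_+$ and $\beta>1$. It also applies when no finite $\beta$ exists. When $\beta^2\nu<n$, as for the quantum relative entropy cones in [4], compatibility gives the better parameter. The new barrier also requires an $n$-dimensional integral, so it is most useful for small $n$.

## 5 Examples

In both examples, $Q_1\subset R^n$ is regular.

**1. Nonlinear matrix inequality.** Let $A(x)$ be a symmetric $m\times m$ matrix that is convex in $x$ with respect to the semidefinite order. Take for $Q_2$ the positive semidefinite cone, with $\mu=m$, and let $\xi=-A$. Then the set

$$\operatorname{cl}\{(x,Z):\ x\in\operatorname{int}Q_1,\ Z\succeq A(x)\}$$

has a barrier with parameter $m+n$, whether or not $A$ is differentiable. The general bound by the dimension [2] gives $n+m(m+1)/2$.

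**2. Norm bounded by a concave function.** Let $\zeta$ be positive and concave on $\operatorname{int}Q_1$. Take for $Q_2$ the Lorentz cone, with $\mu=2$, and let $\xi=(\zeta,0)$. Then the set

$$\operatorname{cl}\{(x,z)\in\operatorname{int}Q_1\times R^m:\ \|z\|_2\le\zeta(x)\}$$

has a barrier with parameter $n+2$ for every $m$. Applying Theorem 3 to the function $\tau\zeta(x/\tau)$ on the conic hull of $Q_1$, we obtain a logarithmically homogeneous barrier with parameter $n+3$ for the conic hull of this set.
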